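# The effect of memory on the asymptotic convergence rate of limited memory BFGS-type methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the memory $m$ affects the asymptotic convergence factor $R$ of the L-BFGS method, and of its function value variant due to Xiao, Wei and Wang, on uniformly convex $C^2$ functions of $n$ variables. Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of the Hessian at the solution, preconditioned by the basic matrix, and let $\Lambda=\sum_{i\le\min\{n,m+2\}}(\mu_i/\mu_n-1)$. If the line search is asymptotically exact, which one extra function value per iteration ensures, then $R$ is at most the nonnegative root of $m\rho^2+(m+2+\Lambda)\rho=\Lambda$. For an unscaled basic matrix and $2\le m\le n-2$, this root is exactly the worst case. If the unit step is tried first in a Wolfe search, the worst case is instead of order $\exp(-\Theta(m/n))$, for an unscaled basic matrix, fixed eigenvalue bounds and $m,n\ge3$. In that setting no fixed memory guarantees superlinear convergence, and a memory $m\le n$ improves the worst case by at most a constant factor, even if only one eigenvalue differs from one.

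*Keywords:* Unconstrained optimization; Large-scale optimization; Limited memory BFGS method; Rate of convergence

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbf R^n}f(x),\tag{1.1}$$

where $f$ is twice continuously differentiable and uniformly convex. We write $g$ and $G$ for its gradient and Hessian, $x^*$ for its minimizer, and $G_*=G(x^*)$.

When an $n\times n$ matrix can be stored, the BFGS method solves (1.1) superlinearly, and explicit rates are known (see [1,2]). For large $n$ one uses the limited memory BFGS (L-BFGS) method [3,4], which applies the last $m$ updates to a basic matrix $D$, possibly rescaled at each iteration. Xiao, Wei and Wang [5] combined this scheme with the secant equation of Wei, Li and Qi [6], in the hope that function values would make the stored pairs more useful.

Both methods converge R-linearly [4,5], and Mannel [7] has obtained linear rates for L-BFGS under weaker assumptions. These analyses treat the updates as perturbations of the gradient method, so their bounds do not improve with $m$. Superlinear convergence has been proved for altered schemes, which aggregate the pairs [8] or choose them greedily [9].

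Quadratic functions do not reveal the role of memory either. On them, L-BFGS with exact line searches gives the conjugate gradient iterates for every $m\ge1$ (see [3,10]). On other functions, the method reaches the nearly quadratic region around $x^*$ with a memory formed elsewhere. Crowder and Wolfe [11] and Powell [12] showed that such a wrong start can make the conjugate gradient method, which is the case $m=1$, merely linearly convergent. Theirs are the closest results to ours that we know.

We ask what a larger memory gains, and where function values should be spent in order to obtain that gain. Speed is measured by

$$R=\limsup_{k\to\infty}\|x_k-x^*\|^{1/k},$$

with $R=0$ for a finite run. Let $\mu_1\ge\dots\ge\mu_n>0$ be the eigenvalues of $DG_*$, and put

$$\Lambda=\sum_{i=1}^{\min\{n,m+2\}}\Big(\frac{\mu_i}{\mu_n}-1\Big).\tag{1.2}$$

Let $\rho_m(\Lambda)$ be the root in $[0,1)$ of

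$$\rho+(m+1)\frac{\rho(1+\rho)}{1-\rho}=\Lambda,\qquad\text{that is,}\qquad m\rho^2+(m+2+\Lambda)\rho=\Lambda.\tag{1.3}$$

The following results hold for both L-BFGS and the method of [5].

* With asymptotically exact line searches, $R\le\rho_m(\Lambda)$ (Theorem 4.1). If $D$ is not rescaled and $2\le m\le n-2$, this bound cannot be lowered for any $\Lambda>0$ (Theorem 5.1).
* If the unit step is tried first, as in [4,5], then $R\le3\kappa e^{-cm/n}$. Here the eigenvalues of the scaled matrix $DG_*$ lie in $[1/\kappa,\kappa]$, and $c>0$ depends only on the line search parameters (Theorem 4.2).
* If the unit step is tried first, $D$ is not rescaled and $m,n\ge3$, there are examples with $R\ge c_1\Lambda e^{-C_1m/n}$, for absolute constants $c_1,C_1>0$. In them $DG_*-I$ has rank one and $0<\Lambda<\frac12$ (Theorem 5.2).

For $m=0$ and one outlying eigenvalue, (1.3) gives Kantorovich's factor $(\mu_1-\mu_n)/(\mu_1+\mu_n)$ for steepest descent. In general,

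$$1+\frac{\Lambda}{2m+2}\le\frac1{1-\rho_m(\Lambda)}\le1+\frac{\Lambda}{m+2}.\tag{1.4}$$

For $n\ge m+2$, the right side is the mean of the $m+2$ largest eigenvalues divided by the smallest. Thus memory replaces the largest eigenvalue in the condition number by an average. For example, take logistic regression with data of norm at most one, penalty $\frac\nu2\|x\|^2$ and $D=I$. The condition number can reach $1+1/(4\nu)$. However, $\Lambda\le1/(4\nu)$, so asymptotically exact searches give $1/(1-R)\le1+1/(4\nu(m+2))$ in every dimension.

To our knowledge, these are the first rates for the unaltered limited memory scheme that improve with $m$. All of them are asymptotic. The upper bounds allow the usual rescaling of $D$, while the examples use a fixed $D$, as does [5].

Section 2 recalls the update, and Section 3 states the method and the two steplength rules. Section 4 proves the upper bounds, and Section 5 constructs the examples. The norm $\|\cdot\|$ is Euclidean, and $\|x\|_A=(x^TAx)^{1/2}$.

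## 2. Modified BFGS update

For a positive definite $H$ and $s^Ty>0$, the inverse BFGS update is

$$\mathcal U(H;s,y)=\Big(I-\frac{sy^T}{s^Ty}\Big)H\Big(I-\frac{ys^T}{s^Ty}\Big)+\frac{ss^T}{s^Ty}.\tag{2.1}$$

This matrix is positive definite and maps $y$ to $s$. The update commutes with linear changes of variables, and it is unchanged when $s$ and $y$ are multiplied by the same nonzero number.

Write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. We use the secant vector

$$\hat y_k=y_k+\theta\lambda_ks_k,\qquad \lambda_k=\frac{2(f_k-f_{k+1})+(g_k+g_{k+1})^Ts_k}{\|s_k\|^2}.\tag{2.2}$$

The value $\theta=0$ gives the standard update, and $\theta=1$ gives that of [6].

If $v$ is a unit vector and $P=I-vv^T$, then $H_+=\mathcal U(H;v,v)$ satisfies

$$H_+=PHP+vv^T,\qquad H_+-I=P(H-I)P,\qquad \det H_+=(v^TH^{-1}v)\det H.\tag{2.3}$$

The last identity is Cramer's rule in an orthonormal basis containing $v$.

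## 3. Limited memory BFGS-type method

**Algorithm 3.1.**

**Step 0.** Take $x_0$, a symmetric positive definite $D$, an integer $m\ge1$, $\theta\in\{0,1\}$, $0<\delta<\frac12$ and $\delta<\sigma<1$. Put $k=0$.

**Step 1.** Stop if $g_k=0$.

**Step 2.** Choose $\gamma_k>0$. Obtain $H_k$ from $\gamma_kD$ by applying (2.1) with the pairs $(s_i,\hat y_i)$, $\max\{0,k-m\}\le i<k$, oldest first. Put $d_k=-H_kg_k$.

**Step 3.** Choose $\alpha_k>0$ and put $x_{k+1}=x_k+\alpha_kd_k$.

**Step 4.** Increase $k$ by one and return to Step 1.

The unscaled choice $\gamma_k=1$ is that of [5]. The usual scaling [4] is $\gamma_k=s_{k-1}^T\hat y_{k-1}/\hat y_{k-1}^TD\hat y_{k-1}$.

The Wolfe conditions are

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{3.1}$$

We consider two rules for Step 3.

**Rule U** (unit step first). Every $\alpha_k$ satisfies (3.1), and $\alpha_k=1$ whenever this value does.

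**Rule E** (asymptotically exact). Every $\alpha_k$ satisfies (3.1) or minimizes $f$ along $d_k$, and $g_{k+1}^Td_k/g_k^Td_k\to0$.

Lemma 4.1 shows that Rule E holds for any Wolfe search that first tries, and accepts if possible, the interpolated step

$$\bar\alpha_k=\frac{-g_k^Td_k}{2[f(x_k+d_k)-f_k-g_k^Td_k]}.\tag{3.2}$$

Such a search eventually costs two function values and one gradient per iteration.

## 4. Convergence analysis

We make the following assumptions throughout this section, and consider only infinite runs.

**Assumption 4.1.** The function $f$ is in $C^2(\mathbf R^n)$, and $G(x)\succeq M_1I$ for all $x$ and some $M_1>0$.

**Assumption 4.2.** The numbers $\gamma_k$ lie in a compact subset of $(0,\infty)$.

The usual scaling satisfies Assumption 4.2 by (4.1) below. The first lemma is essentially known [4,5].

**Lemma 4.1.** *Under either rule, $H_k$, $H_k^{-1}$, $\alpha_k$ and $\alpha_k^{-1}$ are bounded, $x_k\to x^*$, and $\hat y_k=G_*s_k+o(\|s_k\|)$. A Wolfe search that first tries (3.2) accepts it for all large $k$ and satisfies Rule E.*

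**Proof.** Let $M_2$ bound $\|G\|$ on the initial level set. We have $y_k=\bar G_ks_k$, where $\bar G_k$ is the mean Hessian on $[x_k,x_{k+1}]$. Taylor's theorem gives $\lambda_k\|s_k\|^2=s_k^T(G(\xi_k)-\bar G_k)s_k$ for some $\xi_k$ in this segment. Hence

$$s_k^T\hat y_k\ge M_1\|s_k\|^2,\qquad\|\hat y_k\|\le2M_2\|s_k\|.\tag{4.1}$$

By (2.1), one update increases $1+\|H\|$ by at most a constant factor. It increases $\|H^{-1}\|$ by at most $\|\hat y_k\|^2/s_k^T\hat y_k$. So $H_k$ and $H_k^{-1}$ are bounded.

For any Wolfe step, (3.1) now yields $\|s_k\|\ge c\|g_k\|$ and $f_k-f_{k+1}\ge c\|g_k\|^2$ with a fixed $c>0$. An exact step satisfies the second Wolfe condition and decreases $f$ at least as much, so it obeys the same bounds. Thus $x_k\to x^*$. Also, $f_{k+1}\le f_k$ implies $\|s_k\|\le2\|g_k\|/M_1$. The bounds on $\alpha_k$ follow, and continuity of $G$ gives the expansion of $\hat y_k$.

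Finally, $\bar\alpha_k=(1+o(1))(-g_k^Td_k)/d_k^TG_*d_k$. At this step the change in $f$ is $(\frac12+o(1))\bar\alpha_kg_k^Td_k$, and the slope is $o(|g_k^Td_k|)$. □

The next lemma passes to a quadratic limit. The initial memory of the limit is not under our control. Put $\hat D=G_*^{1/2}DG_*^{1/2}$.

**Lemma 4.2.** *Suppose that $0<\rho<R$. There are unit vectors $v_k$ for $k\ge-m$, and vectors $e_k$ and numbers $\hat\alpha_k,\hat\gamma_k>0$ for $k\ge0$, with the following properties. Each $\hat\gamma_k$ is a limit point of the scaling factors. With*

$$P_k=I-v_kv_k^T,\qquad Y_k=P_{k-1}\cdots P_{k-m},\qquad A_k=I+Y_k(\hat\gamma_k\hat D-I)Y_k^T,\tag{4.2}$$

*we have, for $k\ge0$,*

$$v_k=\frac{A_ke_k}{\|A_ke_k\|},\qquad e_{k+1}=e_k-\hat\alpha_kA_ke_k,\qquad \|e_{k+1}\|\le\|e_k\|,\qquad \rho^k\le\|e_k\|\le1.\tag{4.3}$$

*Under Rule E, $e_{k+1}=P_ke_k$. Under Rule U, $\hat\alpha_k=1$ whenever $b_k=v_k^TA_k^{-1}v_k$ satisfies*

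$$\frac1{2-2\delta}<b_k<\frac1{1-\sigma}.\tag{4.4}$$

**Proof.** The sequence $\phi_k=\rho^{-k}(f_k-f(x^*))^{1/2}$ is unbounded, and $\phi_{k+1}\le\phi_k/\rho$. For each $j$ there is an index $k_j\ge j$ such that $\phi_{k_j+i}\ge\phi_{k_j}$ for $0\le i\le j$. Otherwise there would be a decreasing subsequence with gaps at most $j$, and the whole sequence would be bounded.

By Lemma 4.1 and a diagonal argument, we may assume that for every $k$, as $j\to\infty$,

$$\frac{G_*^{1/2}(x_{k_j+k}-x^*)}{\|x_{k_j}-x^*\|_{G_*}}\to e_k,\qquad -\frac{G_*^{1/2}s_{k_j+k}}{\|s_{k_j+k}\|_{G_*}}\to v_k,\qquad \alpha_{k_j+k}\to\hat\alpha_k,\qquad\gamma_{k_j+k}\to\hat\gamma_k.$$

After normalization, the transformed pairs $(G_*^{1/2}s,G_*^{-1/2}\hat y)$ tend to $(v_k,v_k)$. By (2.3), $G_*^{1/2}H_{k_j+k}G_*^{1/2}$ therefore tends to $A_k$, which is positive definite. Taylor expansion of $f$ and $g$ at $x^*$ gives (4.3).

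Rule E gives $v_k^Te_{k+1}=0$, and hence $e_{k+1}=P_ke_k$. For Rule U, note that $-g^Td/d^TG_*d\to b_k$ at the indices $k_j+k$. At these indices,

$$f(x+d)-f(x)=g^Td+(\tfrac12+o(1))d^TG_*d,\qquad g(x+d)^Td=g^Td+(1+o(1))d^TG_*d.$$

So (4.4) makes the unit step acceptable for all large $j$. □

**Theorem 4.1.** *Let Assumptions 4.1 and 4.2 hold, and let Algorithm 3.1 use Rule E. Then*

$$R\le\rho_m(\Lambda).$$

*If $m\ge n-1$, then $R=0$.*

**Proof.** Let $0<\rho<R$ and take the vectors of Lemma 4.2. We claim that, for every $k\ge0$,

$$v_{\max\{0,k-m\}},\dots,v_k,\ e_{k+1}\quad\text{are mutually orthogonal.}\tag{4.5}$$

This holds for $k=0$. If it holds for $k-1$, then $Y_k^Tv_i=0$ and $A_kv_i=v_i$ for $\max\{0,k-m\}\le i<k$. Hence $v_i^TA_ke_k=v_i^Te_k=0$. Thus $v_i$ is orthogonal to $v_k$ and to $e_{k+1}=P_ke_k$, which proves the claim.

For $k\ge m$, (4.5) lists $m+2$ nonzero orthogonal vectors. This is impossible if $m\ge n-1$, so $R=0$ in that case.

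Now let $n\ge m+2$ and $k\ge m$. The matrix $Y_k$ is an orthogonal projector fixing $e_k$ and $e_{k+1}$. Hence $A_ke_k=\hat\gamma_kY_k\hat De_k$, which is the direction of the truncated flexible conjugate gradient method [13]. Since $e_{k+1}\perp v_k$, we obtain

$$e_{k+1}^T\hat De_k=0.\tag{4.6}$$

Write $\hat D=\mu_n(I+E)$ with $E\succeq0$, and set

$$r_k=\frac{\|e_{k+1}\|}{\|e_k\|}\in(0,1),\qquad t_k=\frac{e_k^TEe_k}{\|e_k\|^2},\qquad a_k=v_k^TEv_k.$$

Since $e_{k+1}^Te_k=\|e_{k+1}\|^2$, (4.6) says that $e_{k+1}^TEe_k=-\|e_{k+1}\|^2$. The Cauchy–Schwarz inequality gives

$$t_kt_{k+1}\ge r_k^2.\tag{4.7}$$

Evaluating the quadratic form of $E$ at $e_k-e_{k+1}=(1-r_k^2)^{1/2}\|e_k\|v_k$ gives

$$a_k=\frac{t_k+r_k^2t_{k+1}+2r_k^2}{1-r_k^2}=\sum_{l\ge0}r_k^{2l}\big(t_k+r_k^2t_{k+1}+2r_k^2\big).\tag{4.8}$$

The $m+2$ largest eigenvalues of $E$ sum to $\Lambda$. By (4.5) and Ky Fan's maximum principle,

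$$t_{k+1}+a_{k-m}+\dots+a_k\le\Lambda.\tag{4.9}$$

We average these relations over $m\le k<L$. Since $\|e_k\|\ge\rho^k$, infinitely many $L$ satisfy $r_{L-1}\ge\rho/2$, and we let $L\to\infty$ through them. By (4.7), $t_m>0$ and $\rho^2/(4\Lambda)\le t_L\le\Lambda$. So the ratio of the geometric means of $t_k$ and $t_{k+1}$ tends to one. The geometric mean of $r_k$ has lower limit at least $\rho$. By (4.7), the same is then true of the geometric means of $t_k$ and $t_{k+1}$.

Apply the inequality of arithmetic and geometric means to each monomial in (4.8). The arithmetic mean of $a_k$ then has lower limit at least

$$\frac{\rho+\rho^3+2\rho^2}{1-\rho^2}=\frac{\rho(1+\rho)}{1-\rho},$$

and that of $t_{k+1}$ has lower limit at least $\rho$. As the $a_k$ are bounded, averaging (4.9) yields

$$\rho+(m+1)\frac{\rho(1+\rho)}{1-\rho}\le\Lambda.$$

The left side increases with $\rho$, so $\rho\le\rho_m(\Lambda)$. Let $\rho\uparrow R$. □

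Under Rule U the orthogonality (4.5) is lost. We use determinants instead, as is customary for the full BFGS method [1,2]. The matrices $A_k$ do not form a BFGS sequence, so we first enclose them between two such sequences.

**Theorem 4.2.** *Let Assumptions 4.1 and 4.2 hold, and let Algorithm 3.1 use Rule U. Suppose that $1/\kappa\le\gamma\mu_n\le\gamma\mu_1\le\kappa$ for every limit point $\gamma$ of $\{\gamma_k\}$. Define $\varepsilon>0$ by $\varepsilon^2=\min\{\frac1{100},\sigma,\frac12-\delta\}$. Then*

$$R\le3\kappa(1+\varepsilon^2)^{-m/(16n)}.\tag{4.10}$$

For the usual scaling the limit points lie in $[1/\mu_1,1/\mu_n]$, so one may take $\kappa=\mu_1/\mu_n$.

**Proof.** We may assume that the right side of (4.10) is less than one. Define $\tau$ by $2\kappa\tau=(1+\varepsilon^2)^{m/(4n)}$, so that $\tau\ge\kappa\ge1$. Let $0<\rho<R$, take the vectors of Lemma 4.2, and fix $j\ge0$. For $k\ge j$ put

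$$Z_k=P_{k-1}\cdots P_j,\qquad X_k=Z_kZ_k^T,\qquad L_k=I-(1-\kappa^{-1})X_k,\qquad U_k=I+\tau X_k,$$

with $Z_j=I$. For $j\le k\le j+m$, the matrix $Y_k$ equals $Z_k$ multiplied on the right by a contraction. Hence $L_k\preceq A_k\preceq U_k$. Also $\kappa^{-1}I\preceq L_k\preceq I\preceq U_k$.

Both $L_k$ and $U_k$ follow the recursion (2.3). The determinant identity shows that the numbers

$$\omega_k=\frac{v_k^TL_k^{-1}v_k}{v_k^TU_k^{-1}v_k}\ge1$$

satisfy

$$\prod_{k=j}^{j+m}\omega_k\le[\kappa(1+\tau)]^n\le(1+\varepsilon^2)^{m/4}.$$

Call $k\in[j,j+m]$ *good* if $\omega_k\le1+\varepsilon^2$. At most $m/4$ indices are not good. So for at least $m/2$ indices $k\in[j,j+m-1]$, both $k$ and $k+1$ are good.

Let $k$ be good. Then $\omega_k^{-1}\le b_k\le\omega_k$, so (4.4) holds and $\hat\alpha_k=1$. Moreover, $v_k^T(L_k^{-1}-U_k^{-1})v_k\le\varepsilon^2$. Let $\Pi$ be the spectral projector of $X_k$ for the eigenvalues above $1/\tau$. On its range $U_k^{-1}\preceq\frac12L_k^{-1}$, so $\|\Pi v_k\|_{L_k^{-1}}\le\sqrt2\varepsilon$. Since $\|(I-\Pi)Z_k\|\le\tau^{-1/2}$, it follows that

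$$|v_k^TZ_kz|\le\tau^{-1/2}\|z\|+\sqrt2\,\varepsilon\|Z_kz\|_{L_k}\qquad\text{for all }z.\tag{4.11}$$

Suppose that $k+1$ is good too. We have $e_{k+1}=(I-A_k)e_k=Z_kz$ with $\|z\|\le\kappa\|e_k\|$, and $P_ke_{k+1}=Z_{k+1}z$. Put $\zeta=\kappa\tau^{-1/2}\|e_k\|$ and $N=\|e_{k+1}\|_{L_{k+1}}$. By (2.3),

$$N^2=\|P_ke_{k+1}\|_{L_k}^2+(v_k^Te_{k+1})^2.$$

Thus $\|P_ke_{k+1}\|_{L_{k+1}}\le N$ and $\|e_{k+1}\|_{L_k}\le\sqrt2N$. Using (4.11) at $k$ and $k+1$, we find

$$|v_{k+1}^Te_{k+1}|\le|v_{k+1}^TP_ke_{k+1}|+|v_k^Te_{k+1}|\le2\zeta+4\varepsilon N.$$

On the other hand, $v_{k+1}$ is parallel to $A_{k+1}e_{k+1}$, so

$$N^2\le e_{k+1}^TA_{k+1}e_{k+1}=\frac{(v_{k+1}^Te_{k+1})^2}{b_{k+1}}\le(1+\varepsilon^2)(v_{k+1}^Te_{k+1})^2.$$

As $\varepsilon\le\frac1{10}$, these inequalities give $N\le4\zeta$. Therefore

$$\|e_{k+1}\|\le\sqrt\kappa\,N\le q\|e_k\|,\qquad q=4\sqrt2\,\kappa^2(1+\varepsilon^2)^{-m/(8n)}<1.$$

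The other steps do not increase the norm, so $\|e_{j+m}\|\le q^{m/2}\|e_j\|$ for every $j$. By (4.3), $\rho\le\sqrt q$, and (4.10) follows. □

## 5. Worst-case examples

In this section $\gamma_k=1$, $x^*=0$, $G_*=I$ and

$$D=I+\Lambda uu^T,\qquad\|u\|=1,$$

in agreement with (1.2). We arrange that $\lambda_k=0$ for all $k$, so that both values of $\theta$ give the same iterates. A linear change of variables turns each example into one with $D=I$.

Each run begins with a few steps that land almost at the solution. A small change in the gradient then determines the direction of the next error, which lets us fill the memory with chosen vectors. The following lemma supplies the function.

**Lemma 5.1.** *Let $x_0,\dots,x_K$ be nonzero vectors with $\|x_{k+1}\|\le\frac12\|x_k\|$. Let $\|g_k-x_k\|\le\epsilon\|x_k\|$ for $k<K$, and let $g_K=x_K$. There is a function $f\in C^\infty(\mathbf R^n)$ with $\nabla f(x_k)=g_k$ for $k\le K$ and $\lambda_k=0$ for $k<K$. It equals $\frac12\|x\|^2$ near the ball $\|x\|\le\|x_K\|$, and it satisfies $\|G-I\|\le C\epsilon$ everywhere, with an absolute constant $C$.*

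**Proof.** Put $h_k=g_k-x_k$, $\phi_K=0$ and $\phi_k=\phi_{k+1}-\frac12(h_k+h_{k+1})^Ts_k$. Summing a geometric series gives $|\phi_k|\le2\epsilon\|x_k\|^2$. Take a fixed smooth radial cutoff $\chi$, equal to one near the origin and supported in the ball of radius $\frac14$. Set

$$f(x)=\tfrac12\|x\|^2+\sum_{k<K}\chi\Big(\frac{x-x_k}{\|x_k\|}\Big)\big[\phi_k+h_k^T(x-x_k)\big].$$

The supports are disjoint and miss the ball $\|x\|\le\|x_K\|$, and each summand has Hessian $O(\epsilon)$. The choice of $\phi_k$ makes the numerator in (2.2) vanish. □

**Theorem 5.1.** *Let $2\le m\le n-2$, $\Lambda>0$ and $0<\rho<\rho_m(\Lambda)$. There are a unit vector $u$, a starting point and a uniformly convex $C^\infty$ function, equal to $\frac12\|x\|^2$ near the origin, with the following property. Algorithm 3.1 with $D=I+\Lambda uu^T$, $\gamma_k=1$ and exact line searches satisfies $\|x_{k+1}\|\ge\rho\|x_k\|>0$ for all large $k$.*

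**Proof.** *A conserved quantity.* Consider the method on $\frac12\|x\|^2$. Suppose that the stored pairs are multiples of $(v_i,v_i)$, where $v_{k-m},\dots,v_{k-1}$ are orthonormal and orthogonal to $x_k\ne0$. Put

$$\hat x=\frac{x_k}{\|x_k\|},\qquad t=\Lambda(u^T\hat x)^2,\qquad a_i=\Lambda(u^Tv_i)^2.$$

Let $z$ be the component of $u$ orthogonal to $\hat x$ and to the stored vectors, and put $W=\Lambda\|z\|^2$. The coordinates of

$$\xi_k=(t,W,a_{k-m},\dots,a_{k-1})$$

are nonnegative and sum to $\Lambda$. Assume that they are all positive.

By (2.3), $H_k\hat x=(1+t)\hat x+\Lambda(u^T\hat x)z$. With $\Delta=(1+t)^2+tW$, the ratio $r=\|x_{k+1}\|/\|x_k\|$ therefore satisfies

$$r^2=tW/\Delta.\tag{5.1}$$

Denote the next values of $t,W$ by $t',W'$. Equality holds in (4.7) because $E$ has rank one, so $tt'=r^2$. The orthogonal vectors $v_k$ and $x_{k+1}$ span the plane of $\hat x$ and $z$, so $a_k+t'=t+W$. Consequently,

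$$t'=\frac W\Delta,\qquad 1+t'=\frac{(1+t)(1+t+W)}\Delta,\qquad a_k=\frac{t(1+t+W)^2}\Delta,\qquad W'=a_{k-m}.$$

The orthogonality assumptions persist, as in (4.5). These formulas show that

$$\mathcal I(\xi_k)=\frac{tW}{(1+t)^2}\prod_{i=k-m}^{k-1}a_i$$

does not depend on $k$.

The function $\mathcal I$ vanishes on the boundary of the simplex. At an interior maximum, the Lagrange conditions give $t<1$ and $W=a_i=t(1+t)/(1-t)$. By (1.3), the maximizer $\xi^*$ is unique and has $t=\rho_m(\Lambda)$. At $\xi^*$, (5.1) gives $r=t$. By compactness and conservation of $\mathcal I$, once some $\xi_k$ is sufficiently close to $\xi^*$, all later ratios are at least $\rho$.

*The initial directions.* Put $K=m+3$. Since $n\ge m+2$, we can choose $u$ and orthonormal vectors $v_3,\dots,v_K$ so that the memory $v_3,\dots,v_{m+2}$ and the point $v_K$ give $\xi^*$. Let $v_2$ be the normalization of

$$u-\sum_{i=3}^{m+1}(u^Tv_i)v_i.$$

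Let $v_1$ be a unit vector orthogonal to $v_2,\dots,v_{m+1}$, and hence to $u$. Put $v_0=u$. Any two consecutive vectors in $v_0,\dots,v_K$ are orthogonal.

Let $\bar H_k=I+\Lambda w_kw_k^T$ be the matrix of Step 2 for the pairs $(v_i,v_i)$, where $w_k=P_{k-1}\cdots P_{\max\{0,k-m\}}u$. Then

$$w_0=v_0,\qquad w_1=\dots=w_m=0,\qquad w_{m+1}=(u^Tv_{m+1})v_{m+1},\qquad w_{m+2}=0.$$

So for each $k<K$ there is an $\alpha_k>0$ with $\alpha_k\bar H_kv_k=v_k$.

*The initial iterates.* For small $\eta>0$ we seek $x_k=\eta^kp_k$ and $g_k=\eta^kq_k$, where $p_0=v_0$ and $p_k=v_k+\tau_kv_{k-1}$ for $k\ge1$. The unknowns are the vectors $q_k$ and the numbers $\tau_k$. The matrices $H_k$ may be formed from the normalized pairs

$$(p_i-\eta p_{i+1},\ q_i-\eta q_{i+1}),\tag{5.2}$$

which also make sense at $\eta=0$. We require

$$\alpha_kH_kq_k=p_k-\eta p_{k+1}\quad(k<K),\qquad q_K=p_K,\qquad q_k^T(p_{k-1}-\eta p_k)=0\quad(1\le k\le K).\tag{5.3}$$

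At $\eta=0$, a solution is $q_k=v_k$, $\tau_k=0$, and the Jacobian there is block triangular. Its first diagonal block is $\alpha_0\bar H_0$. The others are

$$\begin{pmatrix}\alpha_k\bar H_k&-v_{k-1}\\ v_{k-1}^T&0\end{pmatrix},$$

with $I$ in place of $\alpha_k\bar H_k$ when $k=K$. They are invertible by positive definiteness. The implicit function theorem solves (5.3) for small $\eta$, with $q_k-p_k=O(\eta)$. Lemma 5.1 then gives a uniformly convex $f$ for which $x_0,\dots,x_K$ are the iterates with exact line searches.

Continue from $x_K$ with exact searches on $\frac12\|x\|^2$. The norms decrease, so the iterates stay where $f$ equals this quadratic. By convexity, the searches are also exact for $f$.

The induction proving (4.5) does not depend on the older pairs. Hence at iteration $K+m$ the memory has the form assumed at the start of the proof. At $\eta=0$, the normalized run starts at iteration $K$ from $\xi^*$ and stays there. By continuity over $m$ steps, $\xi_{K+m}\to\xi^*$ as $\eta\to0$. A sufficiently small $\eta$ completes the proof. □

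For Rule U we seek a run that repeats itself up to a rotation and a contraction. Symmetric runs were used by Dai [14] and Mascarenhas [15] in their nonconvex counterexamples for BFGS. We obtain the rotation from a finite Blaschke product, by the construction of Clark [16].

**Lemma 5.2.** *There are absolute constants $\rho_0,C>0$ with the following property. Let $m,n\ge3$ and $0<\rho\le\rho_0$. In some dimension at most $n$, there are an orthogonal matrix $Q$, unit vectors $u,v$ and a number $0<\Lambda\le C\rho\exp(Cm/n)$ such that*

$$Qu=u,\qquad u^Tv\ne0,\qquad v^TQv>\tfrac12,\qquad v^TQ^2v\ne0.\tag{5.4}$$

*Moreover, with $P=I-vv^T$, $e=(I+\rho Q)^{-1}v$ and $w=(Q^TP)^mu$,*

$$\Lambda(w^Te)w=\rho Qe.\tag{5.5}$$

**Proof.** All constants in this proof are absolute. Let $z_1,\dots,z_N$ be distinct nonreal points of the open unit disc, forming a set closed under conjugation. Define

$$B(z)=\prod_{j=1}^N\frac{z-z_j}{1-\bar z_jz},\qquad\beta=B(0)=\prod_j|z_j|,\qquad\psi(z)=\frac1z\Big(\frac1{B(z)}-\frac1\beta\Big)-1.$$

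We shall choose $N\le n-1$, the points and a real number $c$ so that

$$z_j^m(z_j+\rho)=c(1-z_j),\qquad\psi(-\rho)=0,\tag{5.6}$$

$$\beta>\tfrac12,\qquad\psi(0)\ne0,\qquad|1-z_j|\ge\tfrac18,\qquad|c|^{-1}\le C\exp(Cm/n).\tag{5.7}$$

*These conditions suffice.* The equation $zB(z)=1$ has $N+1$ simple roots $\zeta$ on the unit circle. They are closed under conjugation and include $1$. Partial fractions give

$$\frac1{1-zB(z)}=\sum_\zeta\frac{\nu_\zeta}{1-\bar\zeta z},\qquad\frac1{\nu_\zeta}=1+\sum_j\frac{1-|z_j|^2}{|\zeta-z_j|^2}.$$

The weights $\nu_\zeta$ are positive, sum to one and agree at conjugate points. Choose a real orthogonal $Q$ of order $N+1$ with eigenvalues $\zeta$, and a real unit vector $v$ with spectral weights $\nu_\zeta$. Let $u$ be a unit vector with $Qu=u$. Since $\sum_j(1-|z_j|^2)\le2\log(1/\beta)$, (5.7) bounds $(u^Tv)^2=\nu_1$ below by a positive constant. Furthermore,

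$$h(z):=v^TQ(I-zQ)^{-1}v=\frac{B(z)}{1-zB(z)}=\frac1{\beta^{-1}+z\psi(z)}.$$

Thus $v^TQv=\beta$ and $v^TQ^2v=-\beta^2\psi(0)$, proving (5.4). Also $h(-\rho)=h(0)=\beta$ and $h(z_j)=0$.

Put $\ell_z=(Q-zI)^{-1}v$. Then $v^T\ell_z=h(z)$ and $PQ\ell_z=z\ell_z-zh(z)v$. So the vectors $\ell_z$ with $z\in\{0,z_1,\dots,z_N\}$ are eigenvectors of $PQ$ with distinct eigenvalues, and they form a basis of $\mathbf C^{N+1}$. For these $z$,

$$\ell_z^Tw=\frac{z^m\,u^Tv}{1-z},\qquad\ell_z^TQe=\frac{h(z)-h(-\rho)}{z+\rho}.$$

Both expressions vanish at $z=0$. Comparing them at each $z_j$ by (5.6), we obtain $w=bQe$ with $b=-c\,u^Tv/\beta$. For small $\rho_0$ we have $e^TQe=\beta+O(\rho)\ge\frac14$. Hence $\Lambda=\rho/(b^2e^TQe)$ satisfies (5.5) and the required bound.

*An expansion of $\psi$.* Put $S_l=\sum_j(z_j^{-l}-\bar z_j^{\,l})$, so that $\beta/B(z)=\exp\sum_{l\ge1}S_lz^l/l$ near zero. If $\beta>\frac12$, superadditivity of $\sinh$ gives

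$$|S_l|\le\sum_j2\sinh\big(l\log(1/|z_j|)\big)\le\beta^{-l}\le2^l.$$

Therefore, uniformly for $|z|\le\frac18$,

$$\psi(z)=\frac{S_1}\beta-1+O(|z|),\qquad\psi'(z)=\frac{S_1^2+S_2}{2\beta}+O(|z|).\tag{5.8}$$

*Choice of the points for large $m$.* Fix a small absolute $\epsilon>0$ and suppose that $m\ge1/\epsilon$. Put

$$J=\min\{\lfloor(n-1)/2\rfloor,\lfloor\epsilon m\rfloor\},\qquad N=2J.$$

For $\xi\in[\frac14,\frac13]$ and $1\le j\le J$, consider the equation

$$\omega=-\frac\xi J+\frac{2\pi\mathrm i\,(\lfloor(m+1)/6\rfloor+j)+\log(1-\exp\omega)-\log(1+\rho\exp(-\omega))}{m+1}.$$

On the rectangle $|\operatorname{Re}\omega|\le\frac12$, $\frac\pi4\le\operatorname{Im}\omega\le\frac\pi2$, the two principal logarithms are analytic, with bounded values and derivatives. For small $\epsilon$, the right side is therefore a contraction of the rectangle into itself. The fixed points $\omega_j$ are distinct and continuous in $\xi$, and

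$$\operatorname{Re}\omega_j=-\frac{\xi+O(\epsilon)}J,\qquad\operatorname{Im}\omega_j=\frac\pi3+O(\epsilon).$$

Take the points $\exp\omega_j$ and their conjugates. They satisfy the first equation in (5.6) with $c=\exp(-\xi(m+1)/J)$. They also satisfy the last two conditions in (5.7), because $m/J=O(1+m/n)$. Moreover,

$$\beta=\exp(-2\xi)+O(\epsilon),\qquad S_1=2J\sinh\frac\xi J+O(\epsilon),\qquad S_2=-2J\sinh\frac{2\xi}J+O(\epsilon).$$

For small $\epsilon$, these formulas give $\beta>0.51$ and $S_1^2+S_2<-\frac12$ on the whole interval. At $\xi=\frac14$ we have $S_1<0.51$ and $\beta>0.60$. At $\xi=\frac13$ we have $S_1>0.66$ and $\beta<0.52$.

By (5.8), for small $\rho_0$ the value $\psi(-\rho)$ changes sign as $\xi$ varies, so it vanishes for some $\xi$. Also $\psi'<0$ on $[-\rho,0]$, and therefore $\psi(0)\ne0$.

*Choice of the points for $3\le m<1/\epsilon$.* Take $N=2$, and let the points be the roots of $z^2-pz+\beta$. Then

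$$\psi(z)=\frac{(1-\beta)p-(1-\beta^2)z}{\beta(z^2-pz+\beta)}-1.$$

We ensure that $\psi(-\rho)=0$ by setting

$$p=\frac{\beta^2+\beta\rho^2-(1-\beta^2)\rho}{1-\beta-\beta\rho}.$$

First let $\rho=0$. As $\beta$ increases from $\frac23$, the root $z_1$ in the upper half-plane moves from $(2+\mathrm i\sqrt2)/3$ to the positive real axis, which it reaches before $\beta=\frac34$. The phase

$$m\arg z_1+\arg(z_1+\rho)-\arg(1-z_1)$$

starts at $\frac\pi2+m\arctan(1/\sqrt2)>\pi$ and tends to zero. So it passes from above $\pi$ to below $\pi$ on a compact interval of values of $\beta$ where $z_1$ is nonreal. This remains true for small $\rho$. Where the phase equals $\pi$, the number $c=z_1^m(z_1+\rho)/(1-z_1)$ is real, and (5.6) holds.

For $\rho=0$ and $\beta\in[\frac23,\frac34]$,

$$\psi'(0)=\frac{\beta^2+\beta-1}{\beta^2(1-\beta)}>0.$$

Thus for small $\rho>0$ we have $\psi'>0$ on $[-\rho,0]$, and $\psi(0)\ne0$. Only finitely many $m$ are involved, so $\rho_0$ can be chosen absolute. The remaining conditions in (5.7) follow from $|z_1|^2=\beta\in[\frac23,\frac34]$. □

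**Theorem 5.2.** *There are absolute constants $c_1,C_1>0$ such that the following holds. Let $m,n\ge3$ and $0<\Lambda_0\le\frac12-\delta$, and put*

$$\rho=c_1\Lambda_0\exp(-C_1m/n).$$

*There are $\Lambda\in(0,\Lambda_0]$, a unit vector $u$, a starting point and a uniformly convex $C^\infty$ function, equal to $\frac12\|x\|^2$ near the origin, with the following property. Algorithm 3.1 with $D=I+\Lambda uu^T$, $\gamma_k=1$ and Rule U takes only unit steps, and $\|x_{k+1}\|=\rho\|x_k\|>0$ for all large $k$.*

**Proof.** Choose $c_1,C_1$ so that Lemma 5.2 applies and gives $\Lambda\le\Lambda_0$. We work in the dimension supplied by that lemma. Any further variables are included by adding half the sum of their squares to $f$.

*The iteration map.* Let $\mathcal M$ be the manifold of states $(v_{-m},\dots,v_{-1};x)$, where the $v_i$ are unit vectors taken up to sign, $x\ne0$, and $x\perp v_{-2}$. On $\frac12\|x\|^2$, a unit step with stored pairs $(v_i,v_i)$ gives

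$$w=P_{-1}\cdots P_{-m}u,\qquad x'=-\Lambda(w^Tx)w,\qquad v_0=\frac{x-x'}{\|x-x'\|}.$$

Since $x'\perp v_{-1}$, the new state $(v_{-m+1},\dots,v_0;x')$ lies in $\mathcal M$ whenever $x'\ne0$. Call this smooth map $\Phi$.

Let $\Xi^*=(Q^{-m}v,\dots,Q^{-1}v;e)$. For this state, $w=(Q^TP)^mu$. By (5.5), $Qe$ is parallel to $w$ and hence orthogonal to $Q^{-1}v$, so $\Xi^*\in\mathcal M$. Also $x'=-\rho Qe$ and $v_0=v$. Thus $\Phi(\Xi^*)=\Gamma(\Xi^*)$, where

$$\Gamma(v_{-m},\dots,v_{-1};x)=(Qv_{-m},\dots,Qv_{-1};-\rho Qx).$$

The maps $\Phi$ and $\Gamma$ commute. So the norm of $x$ is multiplied by exactly $\rho$ at every step of the orbit of $\Xi^*$.

We claim that the derivative of $\Phi$ at $\Xi^*$ is invertible. It suffices to recover a nearby state smoothly from its image. As $m\ge3$, the image contains $v_{-2}$. By (5.4), $v_0^Tv_{-2}\ne0$, so we recover

$$x=x'-\frac{v_{-2}^Tx'}{v_{-2}^Tv_0}v_0,\qquad w=\pm\frac{x'}{\sqrt{-\Lambda x^Tx'}},$$

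where the sign is locally constant. Consecutive vectors $v_i$ are not orthogonal, so $P_{i+1}$ maps $v_i^\perp$ bijectively onto $v_{i+1}^\perp$. From $w$ we therefore recover $P_{-m+1}P_{-m}u$.

It remains to check that the map $a\mapsto P_{-m+1}(u-(u^Ta)a)$ on the unit sphere has injective derivative at $a=Q^{-m}v$. For a nonzero tangent vector $\dot a$, the vector $(u^T\dot a)a+(u^Ta)\dot a$ is nonzero and orthogonal to $u-2(u^Ta)a$. It cannot be parallel to $v_{-m+1}$, because (5.4) gives

$$v_{-m+1}^T\big(u-2(u^Ta)a\big)=(u^Tv)(1-2v^TQv)\ne0.$$

This proves the claim. By the symmetry $\Gamma$, the derivative of $\Phi^m$ at $\Xi^*$ is invertible as well.

*Reaching the orbit.* Let $K=m+2$, and write a state $\Xi$ near $\Xi^*$ as $(p_2,\dots,p_{m+1};p_K)$. Take $x_0=g_0=-u/\Lambda$, so that the first unit step gives $x_1=u$. Put $p_1=u$. For $1\le k\le K$, seek $x_k=\eta^{k-1}p_k$ and $g_k=\eta^{k-1}q_k$ such that

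$$H_kq_k=p_k-\eta p_{k+1}\quad(1\le k<K),\qquad q_K=p_K.\tag{5.9}$$

The first stored pair is $(u-x_0,q_1-x_0)$, and the others are normalized as in (5.2).

At $\eta=0$, a solution is $q_k=p_k$. Indeed, for $1\le k\le m+1$ the oldest stored pair is then a multiple of $(u,u)$, so $H_k=I$. The Jacobian with respect to the $q_k$ is block triangular, with diagonal blocks $I$ for $k\ge2$. For $k=1$, differentiating $H_1(q_1-x_0)=u-x_0$ gives $\dot H_1u=-\frac\Lambda{1+\Lambda}\dot q_1$. So the first block is $I/(1+\Lambda)$. Hence (5.9) has a solution depending smoothly on $(\eta,\Xi)$ near $(0,\Xi^*)$.

Take $m$ further unit steps with $g_k=x_k$. Let $\Phi_\eta(\Xi)$ consist of the directions of $s_K,\dots,s_{K+m-1}$ and the normalized point $\eta^{1-K}x_{K+m}$. This state belongs to $\mathcal M$, because

$$x_{K+m}=(I-H_{K+m-1})x_{K+m-1},\qquad H_{K+m-1}s_{K+m-2}=s_{K+m-2}.$$

It is smooth in $(\eta,\Xi)$, also at $\eta=0$, where $\Phi_0=\Phi^m$. For each small $\eta>0$, the implicit function theorem gives a state $\Xi$, tending to $\Xi^*$ as $\eta\to0$, with $\Phi_\eta(\Xi)=\Phi^m(\Xi^*)$. From iteration $K+m$ onward, the run follows the orbit of $\Xi^*$ exactly, up to scale.

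*The function and the line search.* Since $\Lambda\le\frac12$ and $q_k-p_k=O(\eta)$, Lemma 5.1 applies to $x_0,\dots,x_K$ and gives $G=I+O(\eta)$. Uniformly in $k$,

$$(1-O(\eta))I\preceq H_k\preceq(1+\Lambda+O(\eta))I.$$

This follows from (2.3) for $k\ge K+m$, and from (2.3) and smooth dependence on $\eta$ for the finitely many earlier indices. In particular $\|I-H_k\|<1$, so the iterates after $x_K$ remain in the quadratic region.

The ratio $-g_k^Td_k/\|d_k\|^2$ is within $O(\eta)$ of the interval $[1/(1+\Lambda),1]$. Since $\Lambda<1-2\delta$, this interval lies inside the open interval in (4.4). For small $\eta$, every unit step therefore satisfies (3.1), and Rule U selects it. □

Theorems 4.1 and 5.1 identify the worst-case factor under Rule E as $\rho_m(\Lambda)$, for an unscaled basic matrix and $2\le m\le n-2$. They also show that, for an unscaled basic matrix and $m\ge2$, Rule E guarantees R-superlinear convergence under Assumption 4.1 if and only if $m\ge n-1$.

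The results also show where function values help. In the examples of Theorem 5.2 with $3\le m\le n$, Rule U gives $R\ge c_1\exp(-C_1)\Lambda$ however large the memory is, with or without the correction (2.2). On the same problems, using a function value in the steplength (3.2) gives $R\le\Lambda/(m+2)$. We have not determined the best constants in the exponent under Rule U, or whether the lower bounds persist under the usual scaling.
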